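\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Merge}{\mathrm{Merge}}
\newcommand{\Test}{\mathrm{Test}}
\newcommand{\load}{\mathrm{load}}

\title{Worst-case Inefficiency of Coordinate Descent Is Fragile:\\
An $n^{O(\log\log n)}$ Smoothed Bound for Non-convex Quadratics and Local Max-Cut}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Descent methods can need exponentially many steps on simple non-convex functions. We ask whether such examples survive a small random perturbation of their coefficients. The standard test case is coordinate descent for a quadratic function on the cube, also known as the FLIP algorithm for local max-cut. Suppose the graph has $n$ vertices and maximum degree $\Delta$, and the weights in $[-1,1]$ are independent with densities at most $\phi$. We show that the longest run, over all initial points and all choices of coordinates, has expected length at most $\phi\, n^{O(1)}\Delta^{O(\log\log n)}$. For general graphs this improves the best known bound from $\phi\, n^{O(\sqrt{\log n})}$ to $\phi\, n^{O(\log\log n)}$. It also proves the conjectured polynomial bound for all graphs of degree up to $n^{O(1/\log\log n)}$, where the previous threshold was $O(\log n)$. The result extends to pairwise objectives over any fixed alphabet, and to gradient descent rounded to a fixed grid. The proof replaces the usual rank argument by a recursive count, in which the same random weights can be used many times.
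\end{abstract}

\section{Introduction}

Most non-convex problems in machine learning are solved by descent: one makes local moves that decrease the objective until none is left. These methods are fast in practice, but their worst case is exponential. Du et al.~\cite{du} constructed functions on which gradient descent needs time exponential in the dimension. Zuo~\cite{zuo} gave a construction in two variables, with time exponential in the number of saddle points.

The question behind both papers is whether descent can be slow on functions that are not pathological. Smoothed analysis~\cite{st} offers a precise version of it. An adversary chooses the function, its coefficients are perturbed slightly at random, and we ask whether the slow behavior is still there.

This question is open even for coordinate descent on the simplest non-convex functions,
\begin{equation}\label{eq:quad}
 f(x)=\sum_{uv\in E} w_{uv}\,x_ux_v,\qquad x\in[-1,1]^V,
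\end{equation}
where $G=(V,E)$ is a graph on $n$ vertices. Started at a corner of the cube, exact coordinate minimization changes one sign at a time. This is the FLIP algorithm for local max-cut, and also the asynchronous dynamics of a Hopfield network. In the worst case it takes exponentially many steps, however the coordinates are chosen~\cite{sy,mt}. It is conjectured that after a perturbation of the weights every run has polynomial length, on every graph (see \cite{abpw,rough,ms}).

In this paper we prove the conjecture up to a factor $\log\log n$ in the exponent, and we prove it in full for graphs of degree at most $n^{O(1/\log\log n)}$.

\subsection{Related Work}

Randomness can enter through the algorithm or through the objective. On the algorithmic side, random initialization lets gradient descent avoid strict saddle points in the limit~\cite{lee}, and noise in the iterates lets it leave them in polynomial time~\cite{ge,jin}. The polynomial bounds are for approximate stationarity. Finding a corner of the cube at which no single coordinate can improve \eqref{eq:quad} is PLS-complete~\cite{sy}. Cortild and Cartis~\cite{cc} study random perturbations of convex and gradient-dominated objectives.

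For \eqref{eq:quad}, the usual model takes the weights to be independent with densities bounded by $\phi$~\cite{bv}. Els\"asser and Tscheuschner~\cite{et} obtained a polynomial bound for degree $O(\log n)$, and Giannakopoulos, Grosz and Melissourgos~\cite{ggm} obtained $\phi\,2^{\Delta}n^{O(1)}$ for degree $\Delta$. Angel, Bubeck, Peres and Wei~\cite{abpw} proved a polynomial bound for complete graphs, which was sharpened in~\cite{bcc}. For arbitrary graphs, Etscheid and R\"oglin~\cite{er} proved $\phi\,n^{O(\log n)}$. The closest work to ours is by Chen, Guo, Vlatakis-Gkaragkounis, Yannakakis and Zhang~\cite{chen}, who improved this to $\phi\,n^{O(\sqrt{\log n})}$. For a fixed number of values per coordinate, bounds of the form $\phi\,n^{O(\log n)}$ are known~\cite{bcc,bkm}.

On the negative side, Michel and Scott~\cite{ms} showed that if three coordinates may change at once, runs of length $2^{\Omega(\sqrt n)}$ survive the perturbation.

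\subsection{Summary of Results}

Our main theorem bounds the expected length of the longest descent path. For \eqref{eq:quad} it compares with earlier work as follows.

\begin{center}
\begin{tabular}{lll}
\hline
 & Previously & This paper\\
\hline
Bound for arbitrary graphs & $\phi\,n^{O(\sqrt{\log n})}$ \cite{chen} & $\phi\,n^{O(\log\log n)}$\\
Degree that guarantees a polynomial bound & $O(\log n)$ \cite{et,ggm} & $n^{O(1/\log\log n)}$\\
\hline
\end{tabular}
\end{center}

We do not obtain a polynomial bound for all graphs, and the constants in our exponents are large.

Section 2 states the theorem and explains the idea. Section 3 contains the proofs, which use no outside results. Section 4 applies the theorem to other dynamics, including gradient descent on a grid.

\section{Main Result and Proof Idea}

We work with general pairwise objectives. Let $G=(V,E)$ be a graph with $n\ge2$ vertices and maximum degree at most $\Delta$, where $\Delta\ge2$. Each coordinate takes one of $q\ge2$ values, and
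\begin{equation}\label{eq:f}
 f(x)=\sum_{v\in V}a_v(x_v)+\sum_{i=1}^m w_i\,g_i(x_{u_i},x_{v_i}),
 \qquad x\in\{1,\dots,q\}^V .
\end{equation}
Here $m\ge1$, each $u_iv_i$ is an edge, and several terms may share an edge. The $a_v$ are fixed real functions and the $g_i$ are fixed integer-valued functions. The weights $w_i$ are independent, and each has a density on $[-1,1]$ that is at most $\phi$. The densities are otherwise arbitrary. Put
\[
 M=1+\sum_v\max|a_v|+\sum_i\max|g_i|,
\]
so that $|f|\le M$. We write $\log$ for the logarithm to base $2$.

\begin{definition}
A descent path is a sequence of points in which each step changes one coordinate and strictly decreases $f$. We denote by $T$ the largest number of steps in a descent path.
\end{definition}

The maximum is taken after the weights are drawn. A bound on $T$ therefore covers every initialization and every rule for choosing coordinates.

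\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that
\[
 \E[T]\le \phi M\left(nq\,(q\Delta)^{\log\log(nq)}\right)^{Cq}.
\]
In particular, for the function \eqref{eq:quad} on $\{-1,1\}^V$,
\[
 \E[T]\le\phi\,n^{O(1)}\Delta^{O(\log\log n)} .
\]
\end{theorem}

\subsection{High-level Construction}

Call a descent path \emph{slow} if it has $\ell\approx 2qn$ steps and decreases $f$ by at most $\varepsilon$ in total. It suffices to show that slow paths are unlikely to exist. We do this in four steps, of which the second is the main new idea.

\textbf{Step 1. Loops.} Suppose coordinate $v$ leaves a value and later returns to it. The total decrease at these moves of $v$ is an integer combination of weights at $v$, and it does not depend on coordinates that stayed idle. On a slow path this combination lies in $(0,\varepsilon]$. For a fixed sequence of moves, that has probability at most $\phi\varepsilon$. This observation is due to Etscheid and R\"oglin~\cite{er}, and to \cite{bcc,bkm} for $q>2$.

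\textbf{Step 2. Counting the sequences that survive.} Earlier proofs take a union bound over sequences of moves. They gain a small factor only for linearly independent loops. If a fixed sequence $y$ contains a slow loop of $v$ with probability $p$, then both halves of $yy$ contain one with probability $p$, not $p^2$.

We first apply Markov's inequality and then concatenate. For typical weights, only about a $p$ fraction of all sequences contain a slow loop of $v$. For these same weights, only about a $p^2$ fraction of all \emph{pairs} of sequences contain one in each half. The argument can be repeated along a binary tree. At each node we may impose a condition on any vertex that has not been used below that node, since the list of surviving sequences does not yet depend on the weights private to that vertex. Each vertex thus contributes one factor for every member of a family of disjoint nodes.

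\textbf{Step 3. Choosing the tree.} We need many disjoint nodes that each contain a loop. The balanced tree is not enough: if the gaps between the moves of $v$ grow geometrically, all nodes containing two of its moves can be nested. We construct $O(\log\log\ell)$ trees, adapted to different growth rates. For any path, one of them offers $\Omega(\ell/(q\log\log\ell))$ conditions.

\textbf{Step 4. Using the degree.} Moves at non-adjacent vertices commute, so we only concatenate sequences that touch each other in $G$. The number of choices per move is then about $q^2\Delta$ times the depth of the tree, instead of $q^2n$.

\subsection{Time Needed to Reach a Local Minimum}

Take $q=2$ and let $\lambda\approx\log\log n$. Our trees have depth $D=n^{O(1/\lambda)}$. The steps above bound the number of surviving sequences by roughly
\[
 O(\Delta D)^{\ell}\cdot\big(n^{O(1)}\phi\varepsilon\big)^{\Omega(\ell/\lambda)} .
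\]
This is less than one when $1/\varepsilon=\phi\,n^{O(1)}(\Delta D)^{O(\lambda)}=\phi\,n^{O(1)}\Delta^{O(\lambda)}$. Every $\ell$ consecutive steps then decrease $f$ by more than $\varepsilon$, and descent stops within $O(\ell M/\varepsilon)$ steps.

\section{Proofs}

\subsection{Detailed Construction}

Let $\ell=2^H$ be the smallest power of two with $\ell\ge2qn$, so $H\ge3$. Define
\[
 \lambda=\lceil\log H\rceil,\qquad J=\lfloor\log(H/\lambda)\rfloor,\qquad D=H\cdot2^{2^J}.
\]
Then $2\le\lambda\le H$ and $0\le J\le\lambda$. Also $\lambda^2\le2^\lambda+2\le2H$, and hence
\begin{equation}\label{eq:D}
 D^\lambda\le 2^{\lambda^2}\,2^H\le\ell^3 .
\end{equation}
Fix $\varepsilon>0$.

\paragraph{Words and loops.}
A \emph{move} is a triple $(v,a,b)$ with $a\ne b$, meaning that coordinate $v$ changes from $a$ to $b$. A \emph{word} is a sequence of moves, and a \emph{factor} is a block of consecutive moves in a word. A word is \emph{consistent} if each move starts from the value at which the previous move of the same vertex, if any, ended.

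A \emph{$v$-loop} is a consistent word that begins and ends with a move of $v$ and returns $v$ to its initial value. A consistent word with at least $q$ moves of $v$ has a $v$-loop as a factor, because two of the $q+1$ successive values of $v$ are equal.

\begin{lemma}\label{lem:loop}
Execute a $v$-loop $z$ from any point at which this is possible. The total decrease of $f$ at the moves of $v$ equals
\[
 \Lambda(z)=\sum_i c_iw_i ,
\]
where the $c_i$ are integers that do not depend on the starting point. If term $i$ does not involve $v$, then $c_i=0$. If it lies on the edge $uv$, then $c_i$ depends only on the subsequence of $z$ formed by the moves of $u$ and $v$.
\end{lemma}

\begin{proof}
Only terms involving $v$ change at a move of $v$. The changes of $a_v$ sum to zero, since $v$ returns to its initial value. Consider a term on the edge $uv$. If $u$ does not move in $z$, the changes of this term also sum to zero. If $u$ moves, its first move reveals its initial value. The subsequence of moves of $u$ and $v$ then determines both values at all times, and so determines the changes of the integer-valued function $g_i$.
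\end{proof}

Fix a set $U\subseteq V$, which will later be chosen at random. A weight is \emph{private to} $v\in U$ if its edge joins $v$ to a vertex outside $U$. No weight is private to two vertices. In the probability estimates of this subsection, we condition on all weights that are not private.

\begin{definition}
A word certifies $v\in U$ if one of its factors is a $v$-loop $z$ such that $0\le\Lambda(z)\le\varepsilon$ and some weight private to $v$ has a nonzero coefficient in $\Lambda(z)$.
\end{definition}

Whether a fixed word certifies $v$ depends only on the weights private to $v$, since the other weights at $v$ have been fixed. A nonzero integer multiple of a weight has density at most $\phi$. A union bound over factors gives, for every fixed word $y$ of length at most $\ell$,
\begin{equation}\label{eq:p}
 \Pr[\,y\text{ certifies }v\,]\le p:=\ell^2\phi\varepsilon .
\end{equation}

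\paragraph{Trees.}
An \emph{interval tree} is a binary tree whose nodes are intervals of positions. Its root is $\{0,\dots,\ell-1\}$, its leaves are single positions, and each other node is the disjoint union of its left and right children. A \emph{dyadic interval of height $s$} has the form $[i2^s,(i+1)2^s)$. Let $\cT_0$ be the tree of dyadic intervals.

For $1\le j\le J$ put $h=2^j$, and define the tree $\cT_j^{\rm right}$ as follows. It agrees with $\cT_0$ down to the largest height that is a multiple of $h$. Below that, a dyadic interval of height $(i+1)h$ is split into its $2^h$ dyadic pieces of height $ih$ by removing them one at a time from the left. Thus every nonempty suffix consisting of whole pieces is a node. The tree $\cT_j^{\rm left}$ is the mirror image, and has the prefixes as nodes. All of these $2J+1$ trees have depth at most $D$.

For a set $X$ of positions, let $\nu(\cT,X)$ be the largest number of pairwise disjoint nodes of $\cT$ that each contain at least $q$ points of $X$. The proof of the next lemma repeatedly halves the range of heights, as in the data structure of van Emde Boas~\cite{veb}.

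\begin{lemma}\label{lem:tree}
If $|X|\ge q$, then
\[
 \frac{|X|}{q}\le 18\lambda\,\nu(\cT_0,X)
 +\sum_{j=1}^J\Big(\nu(\cT_j^{\rm left},X)+\nu(\cT_j^{\rm right},X)\Big).
\]
\end{lemma}

\begin{proof}
Call a dyadic interval \emph{heavy} if it contains at least $q$ points of $X$, and \emph{light} otherwise. The heavy intervals form a subtree of $\cT_0$ containing the root. Let $r$ be the number of its leaves. They are disjoint, so $r\le\nu(\cT_0,X)$. Each has two light children, so together they contain at most $2qr$ points.

Exactly $r-1$ heavy intervals have two heavy children. Those with exactly one heavy child form maximal parent-to-child chains. Each chain ends just above a different heavy interval with zero or two heavy children, so there are at most $2r$ chains. Every point of $X$ outside the $r$ leaves lies in the light child of a chain node.

Fix a chain and a side, left or right. Give each height $s$ a count. If the chain has a node of height $s$ whose light child is on the chosen side, the count is the number of points in that child. Otherwise it is zero. All counts are less than $q$.

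A \emph{band of order $j$} is a set of heights $\{i2^j+1,\dots,(i+1)2^j\}$, where $0\le j\le J$. It is \emph{full} if its counts sum to at least $q$. No band of order $0$ is full. Cover the heights $1,\dots,H$ by $\lceil H/2^J\rceil\le2\lambda$ bands of order $J$, and halve full bands until none is left. If there are $F$ full bands, this ends with at most $2\lambda+F$ bands. So the sum of all counts is at most $q(2\lambda+F)$.

The heights of the chain form an interval of integers, and every full band meets this interval. Call a full band \emph{inner} if it is contained in the interval. For each order, at most two full bands are not inner. If $F'$ denotes the number of inner bands, then $F\le2J+F'$. The sum of all counts is therefore at most $q(4\lambda+F')$. Adding over the chains and the two sides gives
\begin{equation}\label{eq:bands}
 \frac{|X|}{q}\le 2r+16\lambda r+\sum_{\text{chains, sides}}F' .
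\end{equation}

Consider an inner band $\{i2^j+1,\dots,(i+1)2^j\}$ for the right side. Let $I$ be the chain node of height $(i+1)2^j$, and let $I'$ be the heavy child of the chain node of height $i2^j+1$. The light right children of the chain nodes in this band make up exactly the part of $I$ to the right of $I'$. This part is a node of $\cT_j^{\rm right}$, and it contains at least $q$ points.

Distinct light children of heavy intervals are disjoint. Hence the nodes obtained from different inner bands of order $j$, over all chains, are disjoint. Their number is at most $\nu(\cT_j^{\rm right},X)$. The left side is symmetric, and \eqref{eq:bands} gives the lemma.
\end{proof}

\paragraph{Records.}
A \emph{record} is a triple $\tau=(y,S,k)$, where $y$ is a word of length $|\tau|\in\{1,\dots,\ell\}$, $S\subseteq U$, and $k\ge0$ is an integer. The number $k$ will count the conditions imposed on $y$, and $S$ will list the vertices used for them. We say that $\tau$ \emph{contains} $u$ if $u$ moves in $y$. Two records \emph{touch} if a vertex contained in one is equal or adjacent to a vertex contained in the other. Fix a total order on records.

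We use two operations on a finite set $\cO$ of records.

\begin{itemize}
\item A pair $(\cL,\cR)$ of subsets of $\cO$ is \emph{connected} if the bipartite graph on the disjoint union of $\cL$ and $\cR$, with edges between touching records on opposite sides, is nonempty and connected. A connected pair of total length at most $\ell$ produces a record. Its word is the concatenation of the words of $\cL$ followed by those of $\cR$, each side in the fixed order. Its set is the union of their sets, and its number is the sum of their numbers. Let $\Merge(\cO)$ be the set of all records produced in this way. It contains $\cO$.

\item For $v\in U$, let
\[
 \Test_v(\cO)=\cO\cup\{(y,S\cup\{v\},k+1):\ (y,S,k)\in\cO,\ v\notin S,\ y\text{ certifies }v\}.
\]
\end{itemize}

Let $\cO_0$ consist of the records $(y,\emptyset,0)$ in which $y$ is a single move. To obtain $\cO_{j+1}$ from $\cO_j$, apply $\Merge$, and then apply $\Test_v$ for each $v\in U$ in a fixed order. This gives finite random sets $\cO_0\subseteq\cO_1\subseteq\dots\subseteq\cO_D$. They are built from all possible words and do not refer to any particular descent path.

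\begin{lemma}\label{lem:indep}
At every stage of this construction, and for every $v\in U$, the set of current records with $v\notin S$ does not depend on the weights private to $v$.
\end{lemma}

\begin{proof}
This holds for $\cO_0$, and each operation preserves it. Merging does not look at the weights, and a merged record has $v\notin S$ only if all its parts do. The operation $\Test_v$ adds no record with $v\notin S$. For $v'\ne v$, the operation $\Test_{v'}$ creates records with $v\notin S$ only from records with $v\notin S$, and it depends only on the weights private to $v'$.
\end{proof}

To count records, fix $\theta\ge1$ and put
\[
 \beta=\frac1{2D(\Delta+1)},\qquad
 \alpha_j=\frac{\beta}{3q^2}\,e^{-j/D},\qquad
 \mu_j(y,S,k)=\alpha_j^{|y|}\,\theta^{k}.
\]
We call $\mu_j(\tau)$ the \emph{mass} of $\tau$. The mass of a merged record is the product of the masses of its parts. Define
\[
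 \load_j(\cO)=\max_{u\in V}\ \sum_{\tau\in\cO\text{ containing }u}\mu_j(\tau).
\]
The next lemma is a sum over trees of the kind used in cluster expansions~\cite{kp}.

\begin{lemma}\label{lem:merge}
If $\load_j(\cO)\le\beta$, then $\load_{j+1}(\Merge(\cO))\le\load_j(\cO)$.
\end{lemma}

\begin{proof}
Put $\gamma=1/(2D)$, so that $\mu_j(\tau)=\mu_{j+1}(\tau)e^{2\gamma|\tau|}$. A record that touches $\tau$ contains one of at most $(\Delta+1)|\tau|$ vertices. Hence
\begin{equation}\label{eq:touch}
 \sum_{\tau'\in\cO\text{ touching }\tau}\mu_j(\tau')\le(\Delta+1)|\tau|\beta=\gamma|\tau| .
\end{equation}

Consider unordered rooted trees labelled by records of $\cO$, in which the children of each node have distinct labels that touch the label of that node. The mass of such a tree is the product of $\mu_{j+1}$ over its nodes. Let $t_i(\tau)$ be the total mass of the trees of depth at most $i$ with root label $\tau$. Then $t_0(\tau)=\mu_{j+1}(\tau)$ and
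\[
 t_{i+1}(\tau)=\mu_{j+1}(\tau)\prod_{\tau'\in\cO\text{ touching }\tau}\big(1+t_i(\tau')\big).
\]
By induction and \eqref{eq:touch}, for all $i$,
\[
 t_i(\tau)\le\mu_{j+1}(\tau)e^{\gamma|\tau|}\le\mu_j(\tau).
\]

A connected pair with $\tau\in\cL$ has a spanning tree rooted at $\tau$. The children of a node lie on one side, so they have distinct labels. The tree determines the pair, since the side of a node is given by the parity of its depth. The pairs with $\tau\in\cL$ therefore have total mass at most $\mu_{j+1}(\tau)e^{\gamma|\tau|}$, and the same holds for $\tau\in\cR$.

The pairs $(\{\tau\},\emptyset)$ and $(\emptyset,\{\tau\})$ produce the same record. So the records produced by pairs that include $\tau$ have total mass at most
\[
 \mu_{j+1}(\tau)\big(2e^{\gamma|\tau|}-1\big)\le\mu_{j+1}(\tau)e^{2\gamma|\tau|}=\mu_j(\tau).
\]
A merged record containing $u$ has a part containing $u$. Summing over the records $\tau\in\cO$ that contain $u$ finishes the proof.
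\end{proof}

\begin{lemma}\label{lem:count}
Let $A=25q^2D\Delta$. With probability at least $1-n^3D^2\theta p$, every record $(y,S,k)\in\cO_D$ satisfies
\[
 \theta^k<A^{|y|}.
\]
\end{lemma}

\begin{proof}
Consider one application of $\Test_v$ in the construction of $\cO_j$, and a vertex $u$. Let $W$ be the total $\mu_j$-mass of the current records that contain $u$ and have $v\notin S$. Condition on all weights except those private to $v$. By Lemma~\ref{lem:indep}, this fixes these records, and so it fixes $W$.

By \eqref{eq:p}, the records containing $u$ that $\Test_v$ adds have expected mass at most $\theta pW$. By Markov's inequality, their mass exceeds $W/(nD)$ with probability at most $nD\theta p$. There are at most $nD$ applications and $n$ choices of $u$. So with probability at least $1-n^3D^2\theta p$, every application multiplies the load by at most $1+1/(nD)$.

Assume this event. Initially $\load_0(\cO_0)\le q^2\alpha_0=\beta/3$. All the tests together multiply the load by at most $(1+1/(nD))^{nD}<3$. By Lemma~\ref{lem:merge}, merging does not increase the load as long as it is at most $\beta$. By induction the load stays at most $\beta$ throughout.

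In particular, every record in $\cO_D$ has $\alpha_D^{|y|}\theta^k\le\beta<1$. Finally, $1/\alpha_D=6e\,q^2D(\Delta+1)\le A$, because $\Delta\ge2$.
\end{proof}

Lemma~\ref{lem:count} holds for every value of the weights that are not private, so it also holds without conditioning on them.

\subsection{Proof of Main Theorem}

We first show that a word with many certifying factors gives a record that violates Lemma~\ref{lem:count}.

Let $\sigma$ be a consistent word of length $\ell$, and let $\cT$ be an interval tree of depth at most $D$. Write $\sigma_I$ for the factor on the positions $I$. A \emph{system of tests} is a set of pairs $(v,I)$, with $v\in U$ and $I$ a node of $\cT$, such that $\sigma_I$ certifies $v$ and the intervals paired with the same $v$ are pairwise disjoint.

\begin{lemma}\label{lem:embed}
Suppose the conclusion of Lemma~\ref{lem:count} holds. Then every system of $N$ tests, for any such $\sigma$ and $\cT$, satisfies $\theta^N<A^\ell$.
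\end{lemma}

\begin{proof}
A \emph{component of $I$} is a connected component of the subgraph of $G$ induced by the vertices that move in $\sigma_I$. For a component $B$, let $\sigma_{I,B}$ be the subsequence of moves of $\sigma_I$ at vertices of $B$. Call a rearrangement of a word \emph{faithful} if it keeps the order of any two moves whose vertices are equal or adjacent.

We prove the following claim by induction on the depth $d$ of the subtree rooted at $I$. For each component $B$ of $I$, the set $\cO_d$ has a record $(y,S,k)$ such that
\begin{itemize}
\item $y$ is a faithful rearrangement of $\sigma_{I,B}$;
\item $k$ is the number of tests $(v,I')$ with $v\in B$ and $I'\subseteq I$, and $S$ is the set of vertices of these tests.
\end{itemize}

A leaf carries no test, since a loop has at least two moves. So the claim holds for $d=0$.

Now let $I$ have two children. Let $\cL$ and $\cR$ be the records given by induction for those components of the left and right child that lie in $B$. They all belong to $\cO_{d-1}$, and their vertex sets cover $B$. Distinct records on the same side do not touch. Since $B$ is connected, it follows that $(\cL,\cR)$ is a connected pair.

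Let $(y,S,k)$ be the record it produces. Two moves at equal or adjacent vertices either lie in the same component of one child, or lie in different children. In both cases their order is kept, so $y$ is faithful. The vertex of a test moves in the interval of that test. Hence $S$ and $k$ account exactly for the tests with $v\in B$ at nodes strictly below $I$.

It remains to add the tests $(v,I)$ with $v\in B$. For such a test we have $v\notin S$, because the intervals paired with $v$ are disjoint. Let $z$ be a loop in $\sigma_I$ that certifies $v$. Let $z'$ be the factor of $y$ that begins and ends with the same two moves of $v$. The word $y$ is consistent, so $z'$ is a $v$-loop. Every neighbor of $v$ that moves in $\sigma_I$ lies in $B$. By faithfulness, for each neighbor $u$, the moves of $u$ and $v$ form the same subsequence in $z'$ as in $z$. By Lemma~\ref{lem:loop}, $\Lambda(z')$ and $\Lambda(z)$ have the same coefficients, so $y$ certifies $v$. The operations $\Test_v$ therefore add these tests one after another, which proves the claim.

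At the root, the lengths of the records sum to $\ell$ and their numbers $k$ sum to $N$. Multiplying their inequalities $\theta^k<A^{|y|}$ gives the lemma.
\end{proof}

\begin{lemma}\label{lem:slow}
The probability that some descent path with $\ell$ steps decreases $f$ by at most $\varepsilon$ in total is at most $K\phi\varepsilon$, where
\[
 K=\ell^{\,960q+9}\,(q\Delta)^{1600q\lambda}.
\]
\end{lemma}

\begin{proof}
Set $\theta=A^{320q\lambda}$. Fix weights for which such a path exists, and let $\sigma$ be its word. Let $X_v$ be the set of positions at which $v$ moves. The vertices with $|X_v|<q$ make at most $qn\le\ell/2$ moves in total. Sum Lemma~\ref{lem:tree} over the other vertices. Since $18\lambda+2J\le20\lambda$, one of our trees $\cT$ satisfies
\[
 \sum_v\nu(\cT,X_v)\ge\frac{\ell}{40q\lambda}.
\]
This gives at least $\ell/(40q\lambda)$ pairs $(v,I)$, with disjoint intervals for each $v$, such that $\sigma_I$ has at least $q$ moves of $v$.

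For each pair choose a $v$-loop $z$ in $\sigma_I$. Every step of the path decreases $f$, so $0<\Lambda(z)\le\varepsilon$. In particular some coefficient of $\Lambda(z)$ is nonzero. Choose one, and let $uv$ be its edge.

Now draw $U$ uniformly among all subsets of $V$, independently of the weights. Keep the pair $(v,I)$ if $v\in U$ and $u\notin U$. The pairs that are kept form a system of tests. Their fraction lies in $[0,1]$ and has mean $1/4$, so it is at least $1/8$ with probability at least $1/7$. In that case there are $N\ge\ell/(320q\lambda)$ tests, and $\theta^N\ge A^\ell$. By Lemma~\ref{lem:embed}, the conclusion of Lemma~\ref{lem:count} then fails for this $U$.

For each fixed $U$, that conclusion fails with probability at most $n^3D^2\theta p$. Averaging over $U$, the probability in the statement is at most
\[
 7n^3D^2\theta p=7n^3\ell^2D^2\,(25q^2D\Delta)^{320q\lambda}\,\phi\varepsilon .
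\]
By \eqref{eq:D} we have $7n^3\ell^2D^2\le\ell^9$ and $D^{320q\lambda}\le\ell^{960q}$. Also $25q^2\Delta\le(q\Delta)^5$. These three bounds give the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t$ be a positive integer. A descent path with at least $t\ell$ steps contains $t$ segments of $\ell$ steps that share no step. Since $|f|\le M$, one of them decreases $f$ by at most $2M/t$. Lemma~\ref{lem:slow} gives
\[
 \Pr[T\ge t\ell]\le\frac{2K\phi M}{t}.
\]
No point repeats along a descent path, so $T\le q^n$. Therefore
\[
 \E[T]\le\ell\Big(1+\sum_{t=1}^{q^n}\frac{2K\phi M}{t}\Big)
 \le2\ell K\phi M\,(2+n\ln q)\le2\ell^2K\phi M,
\]
where we used $\phi\ge1/2$ and $M\ge1$. Finally $\ell\le(nq)^2$ and $\lambda\le3\log\log(nq)$, which gives the stated bound. For \eqref{eq:quad} we have $q=2$ and $M\le n^2$.
\end{proof}

\section{Applications}

Several standard dynamics follow descent paths of a function of the form \eqref{eq:f}. For Max-$q$-Cut, take one term per edge, with $g_i=-1$ when the endpoints differ and $g_i=0$ otherwise. For weighted constraint satisfaction with constraints on pairs of variables, such as Max-2SAT, let $g_i$ be minus the indicator of the $i$-th constraint. For a network coordination game, take one term for each edge and each pair of strategies. Its weight is the common payoff, and $g_i$ is minus the indicator of that pair.

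\begin{corollary}
Fix $q$, and let the weights or payoffs be as in Section 2. For Max-$q$-Cut, for pairwise constraint satisfaction over $q$ values with polynomially many constraints, and for network coordination games with $q$ strategies, the longest sequence of improving single-variable moves has expected length at most $\phi\,n^{O(1)}\Delta^{O(\log\log n)}$.
\end{corollary}

The theorem also covers gradient descent in fixed precision, where all coordinates move at once. Let $Q$ be a fixed finite set of at least two integers, and let
\[
 f(x)=\sum_{uv\in E}w_{uv}x_ux_v+\sum_{v}(c_vx_v^2+b_vx_v),\qquad |b_v|,|c_v|\le1,
\]
with random $w_{uv}$ as before. For a stepsize $\eta>0$ and $x^0\in Q^V$, consider
\begin{equation}\label{eq:gd}
 x^{t+1}=\Pi\big(x^t-\eta\nabla f(x^t)\big).
\end{equation}
Here $\Pi$ rounds each coordinate to a nearest element of $Q$. For $t\ge1$, it chooses $x_v^{t-1}$ whenever that value is among the nearest. For $Q=\{-1,1\}$ and large $\eta$ this is a synchronous threshold network, which can take exponential time to settle~\cite{go}.

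\begin{corollary}
The iteration \eqref{eq:gd} reaches a fixed point or a cycle of length two. The largest number of iterations this takes, over all $x^0\in Q^V$, has expectation at most $\phi\,(1+1/\eta)\,n^{O(1)}\Delta^{O(\log\log n)}$.
\end{corollary}

\begin{proof}
We use a two-step energy, as is standard for threshold networks. Let
\[
 \Phi(x,y)=\sum_{uv\in E}w_{uv}(x_uy_v+y_ux_v)
 +\sum_v\Big(2c_vx_vy_v+b_v(x_v+y_v)+\frac{(x_v-y_v)^2}{2\eta}\Big).
\]
It is symmetric in $x$ and $y$. Up to a term that depends only on $x$, it equals $\|y-(x-\eta\nabla f(x))\|^2/(2\eta)$. So if we hold $x^t$ fixed and replace $x^{t-1}$ by $x^{t+1}$ one coordinate at a time, each change strictly decreases $\Phi$.

Keep the even iterates in the first argument and the odd iterates in the second, and view $(x_v,y_v)$ as one coordinate with $q=|Q|^2$ values. Then $\Phi$ has the form \eqref{eq:f} with $M=O(n^2(1+1/\eta))$, and the changes form a descent path. Hence $x^{t+1}=x^{t-1}$ for some $t\le T+1$. By the rule for ties, the iterates have period at most two from then on. Theorem~\ref{thm:main} bounds $\E[T]$.
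\end{proof}

\section{Conclusion}

Exponentially long runs of coordinate descent on pairwise objectives over a fixed alphabet do not survive a small perturbation of the weights. For local max-cut the longest run has expected length at most $\phi\,n^{O(\log\log n)}$ on every graph, and the bound is polynomial when the degree is at most $n^{O(1/\log\log n)}$. No randomness in the initialization or in the algorithm is needed.

The polynomial bound for all graphs remains open. In our proof the factor $\log\log n$ comes only from Lemma~\ref{lem:tree}: a choice of $\Omega(\ell)$ tests would give a polynomial bound. That lemma uses only the times at which each coordinate moves, so further progress may have to use the linear relations between loops as well. A second question concerns continuous iterates. Our exponent grows with $q$, so the theorem says nothing about gradient descent without rounding, as studied in~\cite{du,zuo}.

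\end{document}
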